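# Service Guarantees in Vehicle Sharing Systems with Trip Chains: A Sharp Factor of Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decoupled method of Čáp, Vajna and Frazzoli sizes a vehicle sharing system by treating the departures and arrivals at each station as independent Poisson processes. This independence is lost when customers make round trips or chain several trips. We study how much of the service guarantee survives, assuming that customers form a Poisson process and that rebalancing is deterministic. Let $p$ be the probability that a given station runs out of vehicles (or of docks), and let $q$ be its decoupled estimate. We prove that $p\le 2q$ for arbitrary trip chains, and we construct systems with round trips in which $p\to1$ while $q\to1/2$. At high confidence the loss almost disappears: if $q\le1/4000$, then $p\le q+q^2\ln(e/q)$. An example with $p=q+q^2/2+O(q^3)$ shows that this is optimal up to the logarithm. At stations visited only by customers who start there, we prove the bound $p-p^2/2\le q$, which both examples attain asymptotically.

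## I. Introduction

An operator of shared bikes or cars has to decide how many vehicles and docks each station needs. Čáp, Vajna and Frazzoli [1] gave a method that comes with a guarantee. They evaluate each station in a *decoupled* model with independent Poisson departures and arrivals. They then prove that the resulting failure probabilities sum to an upper bound on the failure probability of the system. Their proof assumes independent, instantaneous trips. They propose to handle travel times by shifting the arrival intensities, but do not prove that the bound is preserved.

If all trips are independent and one-way, the bound is preserved, because the departures and arrivals at a station really are independent. Many customers behave differently. A leisure rider returns the bike where she took it, and a commuter rides home from the station at which she arrived. Such a customer causes both a departure and an arrival at one station, and the decoupled model no longer describes even that station correctly.

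Single-station models with independent Poisson streams are common in bike sharing, notably in the work of Raviv and Kolka [2]. Interactions between stations have been studied by simulation [3] and through asymptotic independence in steady state [4]. Recent empirical work reports that the Poisson station model can underestimate risk when demand comes in bursts [5]. We know of no earlier finite-horizon bound on the error caused by customers who come back.

One might expect the error to be on the safe side, since decoupling increases the variance of the stock. The classical comparison principles do not settle this even for Gaussian processes. Slepian's inequality [6] requires equal variances. The Sudakov–Fernique inequality (see [7]) compares expected maxima, whereas a service guarantee concerns the probability of crossing a fixed level.

This paper shows that the error can be on the unsafe side, and bounds it. The worst-case factor is exactly two, and it tends to one at high confidence, uniformly over Poisson trip chains, horizons and open-loop rebalancing plans. For instance, a design for 150 stations computed as in [1] with a failure budget of 1% fails with probability below 1.0008%, however the trips are chained.

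## II. Problem Statement

The system has stations $1,\dots,k$ and operates during $[0,T]$. Station $i$ starts with $v_i$ vehicles and has $c_i$ docks. A deterministic plan with finitely many moves brings a net number $\rho_i(t)$ of vehicles to station $i$ by time $t$.

A *trip chain* is a finite sequence of trips $i_0\to i_1\to\dots\to i_m$, together with their departure and arrival times. These times are positive and nondecreasing along the chain. Consecutive stations may coincide, in which case the trip is a *round trip*.

The customers form a Poisson process on the set of trip chains. Its intensity measure is arbitrary, provided that the expected number of trips is finite. Thus demand may vary in time, and the destinations, travel times and stopover times of a customer may be random and dependent. The demand of [1] is the case $m=1$ with fixed travel times. We call $i$ a *home station* if every chain that visits $i$ begins there. In round-trip car sharing, all stations are home stations.

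Let $N_i^a(t)$ and $N_i^d(t)$ count the requested arrivals and departures at $i$ up to time $t$. A round trip is counted in both. Until the first failure, the stock equals
$$V_i(t)=v_i+\rho_i(t)+N_i^a(t)-N_i^d(t),$$
with simultaneous events netted. We use this formula on all of $[0,T]$. Let $p_i^-$ be the probability that $V_i$ ever falls below $0$ (an availability failure), and $p_i^+$ the probability that it ever exceeds $c_i$ (a capacity failure). The probability $p_F$ that the system fails satisfies
$$p_F\le\sum_i(p_i^-+p_i^+).\tag{1}$$

The decoupled model replaces $N_i^a$ and $N_i^d$ by independent Poisson processes with the same mean functions. Let $q_i^-$ and $q_i^+$ be the corresponding probabilities, and let $q_i^F$ be the probability of a failure of either kind. For independent instantaneous trips, [1, Corollary 4] states that $p_F\le\sum_iq_i^F$.

**Problem 1.** Let $(p,q)$ be one of the pairs $(p_i^-,q_i^-)$ or $(p_i^+,q_i^+)$. How large can $p$ be in terms of $q$ alone?

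## III. Excursion Model

The departures and arrivals of one customer at one station alternate. Her effect on the stock therefore consists of *excursions*: time intervals during which the stock is changed by one unit, always in the same direction. This observation leads to a simpler model.

Time takes the values $0,\dots,n$, and $h_s(t)=\mathbf 1\{t\ge s\}$. A *type* $\alpha=(\sigma,s,r)$ consists of a sign $\sigma=\pm1$, a start time $s\in\{1,\dots,n\}$ and a return time $r\in\{s,\dots,n+1\}$. The value $r=n+1$ means that the excursion does not end. Let all $N_\alpha$ and $N'_\alpha$ be independent Poisson variables with means $\lambda_\alpha$, and put
$$Y=\sum_\alpha\sigma N_\alpha(h_s-h_r),\qquad \bar Y=\sum_\alpha\sigma(N_\alpha h_s-N'_\alpha h_r).$$
Fix an integer-valued barrier $b$. A path *fails* if it exceeds $b(t)$ at some time $t$. In this model, $p$ and $q$ denote the failure probabilities of $Y$ and $\bar Y$.

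**Proposition 2.** *Let $\psi$ be continuous on $[0,q_0]$. If $p\le\psi(q)$ in every excursion model with $q\le q_0$, then the same holds for every pair in Problem 1 with $q\le q_0$. For home stations, it suffices to consider models in which all types have the same sign.*

All proofs are given in the Appendix.

## IV. Guarantees of the Decoupled Method

In this section, $(p,q)$ is any pair in Problem 1.

**Theorem 3.** *We have $p\le2q$. Consequently, $p_F\le2\sum_i(q_i^-+q_i^+)$.*

The paths $\bar Y$ and $Y$ differ by a symmetric noise left behind by completed excursions. At the first failure of $Y$ this noise may be biased. At the *last* failure it is not, so it points upward or vanishes at least half of the time.

**Theorem 4.** *At a home station, $p-p^2/2\le q$.*

For intuition, take two independent days and exchange their returns. Each of the two new days follows the decoupled model. After a reduction to customers who return in order of departure, we show that the exchange cannot increase the probability that both days are failure-free. This gives $(1-p)^2\ge1-2q$.

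The exchange argument needs excursions of a single sign. The next theorem covers all stations.

**Theorem 5.** *If $0<q\le1/4000$, then*
$$p\le q+q^2\ln(e/q).$$

The proof reconnects starts to returns gradually, in order of return time. The harm done by one reconnection is bounded by a product of two probabilities, one of which concerns a failure after the return. Since there can be arbitrarily many reconnections, the main task is to sum these products with no dependence on the volume of demand.

## V. Limits of the Decoupled Method

The following examples use only single trips with fixed travel times, and no rebalancing.

**Proposition 6.**

*(a) There are systems with two stations, of which station 1 is a home station, such that $p_1^-\to1$ while $q_1^-$, $\sum_i(q_i^-+q_i^+)$ and $\sum_iq_i^F$ all tend to $1/2$.*

*(b) There are systems with one station and a constant demand for round trips such that $q=q_1^-\to0$ and*
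$$p_F=p_1^-=q+q^2/2+O(q^3),\qquad q_1^F=q+O(q^3).$$

By part (a), the constant in Theorem 3 cannot be lowered. By part (b), the inequality $p_F\le\sum_iq_i^F$ can fail at arbitrarily small risk once round trips take time. Part (b) also shows that the second-order term in Theorem 4 is exact, and that Theorem 5 can be improved by at most a logarithmic factor in its error term.

The requirement that trips form a chain cannot be dropped. Suppose that each customer rides from station 1 to station 2, comes back by bus, and rides from station 1 to station 3. Let the mean number of customers be $\lambda$, let $v_1=1$, and let docks be unlimited. Every origin–destination stream is Poisson. Yet $p_F=1-e^{-\lambda}$, while $\sum_iq_i^F=\mathbb P(\mathrm{Poisson}(2\lambda)\ge2)\le2\lambda^2$. The ratio is unbounded as $\lambda\to0$.

There is also no converse to Theorem 3. Take one station with round trips of rate $\lambda$ and duration $\lambda^{-3}$ on $[0,1]$. With one vehicle and one dock, a failure requires two overlapping trips, so $p_F\le1/\lambda$. The decoupled stock at time 1 has variance about $2\lambda$. By the central limit theorem, the decoupled method needs $\Omega(\sqrt\lambda)$ vehicles to certify any fixed risk below $1/2$.

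## VI. Consequences for System Design

The procedure of [1] splits a failure budget $z$ equally among the stations. Its output remains reliable without any knowledge of which trips belong to the same customer.

**Corollary 7.** *If $q_i^F\le z/k\le1/4000$ for every station $i$, then*
$$p_F\le z\Big(1+\frac zk\Big)\Big(1+\frac zk\ln\frac{ek}{z}\Big).$$

The Boston case study in [1] has about $k=150$ stations and $z=1\%$. For these values the bound is below $1.0008\%$. As in [1], this assumes that the intensities are known.

## VII. Conclusion

We studied how far the guarantee of the decoupled method extends beyond independent instantaneous trips. Under Poisson trip chains and open-loop rebalancing, the method can underestimate each kind of station failure by a factor approaching two, and by no more. For small $q$, the largest possible excess $p-q$ lies between $(\frac12-o(1))q^2$ and $q^2\ln(e/q)$. At home stations it is $(\frac12+o(1))q^2$. We have not determined whether the logarithm can be removed at general stations.

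## Appendix

Let $U(y)=\mathbf 1\{y(t)\le b(t)\text{ for all }t\}$. We use two elementary facts.

First, let $Y=\sum_lN_lg_l$ be a finite sum with fixed paths $g_l$ and independent Poisson variables $N_l$ of means $\lambda_l$. Then
$$\frac{\partial}{\partial\lambda_l}\mathbb E\,U(Y)=\mathbb E\,[U(Y+g_l)-U(Y)].\tag{2}$$

Second, let $f\ge0$ be log-concave on $\mathbb Z$, with an interval as its support. Then
$$f(x-y)f(x'-y')\le f\big((x\vee x')-(y\vee y')\big)\,f\big((x\wedge x')-(y\wedge y')\big).\tag{3}$$
This applies to indicators of half-lines and to Poisson laws. It also applies to differences of independent Poisson variables, since convolution preserves log-concavity.

### Proof of Proposition 2

For availability, take $Y=N_i^d-N_i^a$ and $b=v_i+\rho_i$. For capacity, take $Y=N_i^a-N_i^d$ and $b=c_i-v_i-\rho_i$. All paths are right-continuous step functions. Hence $p$ and $q$ are increasing limits of the failure probabilities on the dyadic grids of $[0,T]$, and it suffices to treat one grid, indexed by $0,\dots,n$.

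Assign each event to the first grid point at or after it, or to $n+1$ if it occurs after $T$. Pair the first event of a customer at $i$ with her second, the third with the fourth, and so on. An unpaired last event receives the return time $n+1$. Her contribution to $Y$ is then $\sigma\mathbf 1_J$, where $J$ is a union of disjoint, possibly empty, intervals $I_l=[s_l,r_l)$. At a home station, $\sigma$ is the same for all customers.

For every path $y$,
$$U(y+\sigma\mathbf 1_J)-U(y)\ \ge\ \sum_l\big[U(y+\sigma\mathbf 1_{I_l})-U(y)\big].\tag{4}$$
Indeed, for $\sigma=1$ no term is positive, and if $J$ creates a failure then so does some $I_l$. For $\sigma=-1$, at most one $I_l$ can remove all violations of a failing path, and in that case $J$ removes them too.

Now multiply the intensity of customers by $1-\beta$, and add independent excursions whose means are $\beta$ times the original expected numbers of excursions of each type. By (2) and (4), the failure probability is nondecreasing in $\beta\in[0,1]$. At $\beta=1$ we have an excursion model. Its expected numbers of departures and arrivals at each time are the original ones, so $q$ is unchanged. ∎

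### Proof of Theorem 3

We adapt the proof of Lévy's maximal inequality, with time reversed. In an excursion model,
$$\bar Y(t)=Y(t)+W(t),\qquad W(t)=\sum_{\alpha:\,r\le t}\sigma(N_\alpha-N'_\alpha),$$
and $W(t)$ is symmetric. Let $E_t$ be the event that $t$ is the last time at which $Y(t)>b(t)$. Types with $r\le t$ contribute nothing to $Y$ from time $t$ on, so $E_t$ is independent of $W(t)$. The events $E_t$ are disjoint, and therefore
$$q\ge\sum_t\mathbb P(E_t,\ W(t)\ge0)\ge\frac12\sum_t\mathbb P(E_t)=\frac p2.$$
Proposition 2 and (1) complete the proof. ∎

### Proof of Theorem 4

The claim is trivial for $q\ge1/2$. By Proposition 2 with $\psi(q)=1-\sqrt{1-2q}$, it suffices to treat an excursion model with a single sign $\sigma$.

*Step 1: returns in order of departure.* The vectors $(\lambda_\alpha)$ with given total means for each start time and each return time form a compact set, on which $q$ is constant. Among the maximizers of $p$ on this set, choose one that minimizes $\sum_\alpha\lambda_\alpha(r-s)^2$.

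Suppose that two types with positive means satisfy $s_1<s_2\le r_2<r_1$. Move equal small amounts of mean from them to $I=[s_1,r_2)$ and $I'=[s_2,r_1)$. The old intervals are $I\cup I'$ and $I\cap I'$. The indicator $U$ of a lower orthant is supermodular, so
$$U(y+\sigma\mathbf 1_I)+U(y+\sigma\mathbf 1_{I'})\le U(y+\sigma\mathbf 1_{I\cup I'})+U(y+\sigma\mathbf 1_{I\cap I'}).$$
By (2), $p$ does not decrease. The sum of squares strictly decreases, a contradiction.

The types with positive means can thus be listed with both $s$ and $r$ nondecreasing. Let $x_t$ and $y_t$ be the total means of the types with $s\le t$ and with $r\le t$, respectively. Let $H$ be $\sigma$ times a unit-rate Poisson process, and let $H'$ be an independent copy. In law,
$$Y(t)=H(x_t)-H(y_t),\qquad\bar Y(t)=H(x_t)-H'(y_t).$$

*Step 2: exchanging returns.* This step is an instance of the two-lift inequalities of Zhao [8] and Ruozzi [9]. We include a direct proof. Define
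$$E_{=}=\{H(x_t)-H(y_t)\le b(t),\ \ H'(x_t)-H'(y_t)\le b(t)\ \text{ for all }t\},$$
$$E_{\times}=\{H(x_t)-H'(y_t)\le b(t),\ \ H'(x_t)-H(y_t)\le b(t)\ \text{ for all }t\}.$$
Then $\mathbb P(E_=)=(1-p)^2$ and $\mathbb P(E_\times)\ge1-2q$. It remains to show that $\mathbb P(E_\times)\le\mathbb P(E_=)$.

Restrict $H$ and $H'$ to the finite set of points $x_t,y_t$, which contains $0$. Fix $H\vee H'$ and $H\wedge H'$. The pair $(H,H')$ is then described by signs $\varepsilon_x$ that indicate which copy takes the larger value at $x$. Because of ties, every pair is represented the same number of times.

The weight of a pair in $\mathbb P(E_=)$ is a product of factors
$$f(H(x)-H(y))\,f(H'(x)-H'(y)),$$
one for each increment and one for each constraint, with $f$ log-concave. Each factor depends on the signs only through $\varepsilon_x\varepsilon_y$. By (3), it equals $\beta_0+\beta_1\varepsilon_x\varepsilon_y$ with $\beta_0,\beta_1\ge0$. In $\mathbb P(E_\times)$, the increment factors are the same and each constraint factor becomes $\beta_0-\beta_1\varepsilon_x\varepsilon_y$.

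Expand both products and sum over the signs. The surviving terms are nonnegative for $E_=$, and they are the same terms up to sign for $E_\times$. Summing over $H\vee H'$ and $H\wedge H'$ proves the claim. ∎

### Proof of Theorem 5

We need two lemmas. In the language of [11], the first says that the negative logarithm of a survival probability is translation submodular in the barrier.

**Lemma 8.** *Let $Z$ be a walk on $\mathbb Z$ with $Z(0)=0$ and independent log-concave increments. For $g\in(\mathbb Z\cup\{\infty\})^{n+1}$, put $S(g)=\mathbb P(Z\le g)$. Then for $\kappa\in\{0,1\}$,*
$$S(g)S(g')\le S\big(g\wedge(g'+\kappa)\big)\,S\big((g-\kappa)\vee g'\big).$$

*Proof.* Let $f_t$ be the increment laws, and put $\mu(x)=\prod_{t=1}^nf_t(x_t-x_{t-1})$ on $\mathbb Z^{n+1}$. By (3), $\mu(x)\mu(y)\le\mu(x\wedge y)\mu(x\vee y)$. For such a weight, the Ahlswede–Daykin theorem [10] states that
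$$\mu(\mathcal A)\mu(\mathcal B)\le\mu(\mathcal A\wedge\mathcal B)\,\mu(\mathcal A\vee\mathcal B),$$
where the sets on the right consist of all pairwise minima and maxima. It extends from finite boxes to $\mathbb Z^{n+1}$ by monotone convergence. Take $\mathcal A=\{x:x_0=0,\ x\le g\}$ and $\mathcal B=\{x:x_0=\kappa,\ x\le g'+\kappa\}$, and use that $\mu$ is invariant under adding a constant to all coordinates. ∎

**Lemma 9.** *Let $\pi$ be the law of a difference $Z$ of independent Poisson variables with means $a,d>0$. If $y$ is an integer with $\mathbb P(Z\ge y)\le1/2000$, then*
$$\pi(y)\,[\pi(y-1)-2\pi(y)+\pi(y+1)]\ \ge\ \tfrac12\,[\pi(y)-\pi(y+1)]^2 .$$

*Proof.* Write $\pi(y-1)/\pi(y)=R$ and $\pi(y+1)/\pi(y)=1-\delta$. The law $\pi$ satisfies $x\pi(x)=a\pi(x-1)-d\pi(x+1)$. At $x=y$ this gives $y=aR-d(1-\delta)$. At $x=y\pm1$, together with log-concavity, it gives
$$\frac a{1-\delta}-d(1-\delta)\le y+1,\qquad aR-\frac dR\ge y-1.$$
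Substituting the value of $y$ yields
$$a\Big(\frac1{1-\delta}-R\Big)\le1,\qquad d\Big(\frac1R-(1-\delta)\Big)\le1.\tag{5}$$

We first show, for all $a,d>0$ and all $y$, that
$$R\le1\quad\Longrightarrow\quad\mathbb P(Z\ge y)\ge0.19.\tag{6}$$
If $R\le1$, then $y\le a$, and the second inequality in (5) gives $y\le a-d+1$. If $a+d<1$, then $y\le0$ and $\mathbb P(Z\ge y)\ge e^{-d}>0.19$. Otherwise we use the Berry–Esseen bound for Poisson sums [12, Section 3]. It states that the distribution function of $(Z-a+d)/\sqrt{a+d}$ is within $0.3051/\sqrt{a+d}$ of the standard normal one. Hence $\mathbb P(Z\ge y)\ge\mathbb P(Z>a-d)\ge0.5-0.3051$, which proves (6).

Under the hypothesis of the lemma, (6) gives $R>1$, and log-concavity gives $0<\delta<1$. Suppose that the conclusion fails, that is, $R<R_0:=1+\delta+\delta^2/2$. We have
$$\frac1{1-\delta}-R_0=\frac{\delta^2(1+\delta)}{2(1-\delta)},\qquad\frac1{R_0}-(1-\delta)=\frac{\delta^2(1+\delta)}{2R_0}.$$
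Since $R_0-1=\delta(1+\delta/2)$, it follows from (5) that
$$a(R-1)^2\le\frac{2(1-\delta)(1+\delta/2)^2}{1+\delta}\le2,\qquad d\Big(1-\frac1R\Big)^2\le\frac{2(1+\delta/2)^2}{(1+\delta)R_0}\le2.$$

The law $\pi^*(x)\propto R^x\pi(x)$ is that of a Poisson difference with means $aR$ and $d/R$. It satisfies $\pi^*(y-1)=\pi^*(y)$, so by (6) it gives mass at least $0.19$ to $[y,\infty)$. The generating function of $\pi$ gives
$$\sum_x\frac{\pi^*(x)^2}{\pi(x)}=\exp\big(a(R-1)^2+d(1-1/R)^2\big)\le e^4.$$
By the Cauchy–Schwarz inequality, $\mathbb P(Z\ge y)\ge0.19^2e^{-4}>1/2000$, a contradiction. ∎

We now prove the theorem. By Proposition 2 we may work in an excursion model, and by Theorem 3 we may assume that $p>q>0$.

*Step 1: interpolation.* List the types with $r\le n$ in order of nondecreasing $r$. Represent them by consecutive subintervals of $[0,\Lambda]$ of lengths $\lambda_\alpha$, and write $\sigma(x),s(x),r(x)$ for the type at $x$. Let $\Pi$ and $\Pi'$ be independent unit-rate Poisson processes on $[0,\Lambda]$. Let $Y^\infty$ be the independent contribution of the types with $r=n+1$. For $w\in[0,\Lambda]$, put
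$$Z_w=Y^\infty+\sum_{x\in\Pi,\,x>w}\sigma(x)h_{s(x)}-\sum_{x\in\Pi',\,x>w}\sigma(x)h_{r(x)},$$
$$Y_w=Z_w+\sum_{x\in\Pi,\,x\le w}\sigma(x)\,(h_{s(x)}-h_{r(x)}).$$
Then $Y_0=\bar Y$ and $Y_\Lambda=Y$. The walk $Z_w$ has independent log-concave increments and is independent of $\Pi\cap[0,w]$. By the ordering of the types,
$$Y_w(t)=Y(t)\ \text{ for }t<r(w),\qquad Y_w(t)=Z_w(t)\ \text{ for }t\ge r(w).\tag{7}$$

Let $\varphi(w)$ be the failure probability of $Y_w$. This function is continuous and piecewise smooth, with $\varphi(0)=q$ and $\varphi(\Lambda)=p$. Fix $w$ in the interior of the subinterval of a type $(\sigma,s,r)$. Let $A_w,B_w,C_w$ be the maxima of $Y_w-b$ over $t<s$, over $s\le t<r$, and over $t\ge r$, with $\max\emptyset=-\infty$. By (2),
$$\varphi'(w)=\mathbb E\big[U(Y_w+\sigma h_s)+U(Y_w-\sigma h_r)-U(Y_w+\sigma h_s-\sigma h_r)-U(Y_w)\big].$$
Put $j=j(w)=0$ if $\sigma=1$, and $j=1$ if $\sigma=-1$. In both cases this formula becomes
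$$\varphi'(w)=\mathbb P(A_w\le0,\,B_w\le j,\,C_w=1)-\mathbb P(A_w\le0,\,B_w\le j-1,\,C_w=0).\tag{8}$$

*Step 2: bounding the derivative.* Put $\theta(w)=\mathbb P(C_w=1)/\mathbb P(C_w\le1)$. Step 3 shows that the denominator is at least $1-q$. We claim that
$$\varphi'(w)\le\theta(w)^2+\theta(w)\,\mathbb P(A_w\le0,\,B_w=j).\tag{9}$$

Condition on $\Pi\cap[0,w]$, and let $G(x,y)$ be the conditional probability of $\{A_w\le0,\,B_w\le x,\,C_w\le y\}$. This is the probability that $Z_w$ stays below a fixed barrier, shifted by $(0,x,y)$ on the three time ranges. By (7), the conditioning does not affect $C_w$.

Apply Lemma 8 with $\kappa=1$ to the shifts $(0,j,1)$ and $(0,j-1,-1)$, and with $\kappa=0$ to the shifts $(0,j,1)$ and $(\infty,\infty,0)$. We obtain
$$G(j,1)\,G(j-1,-1)\le G(j,0)\,G(j-1,0),$$
$$G(j,1)\,\mathbb P(C_w\le0)\le G(j,0)\,\mathbb P(C_w\le1).$$

If $G(j,1)=0$, the conditional version of (8) vanishes. Otherwise put $\xi=1-G(j,0)/G(j,1)$. The second inequality says that $\xi\le\theta(w)$. The first says that $G(j-1,0)-G(j-1,-1)\ge\xi\,G(j-1,0)$. So the conditional version of (8) is at most
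$$\xi\,[G(j,1)-G(j-1,0)]=\xi^2G(j,1)+\xi\,[G(j,0)-G(j-1,0)].$$
The last bracket is at most the conditional probability of $\{A_w\le0,\,B_w=j\}$. Taking expectations proves (9).

*Step 3: the size of $\theta$.* Put $\tilde q=q/(1-q)$. We claim that
$$\theta(w)\le\tilde q,\qquad\int_0^\Lambda\theta(w)^2\,dw\le\tilde q^{\,2}.\tag{10}$$

Let $a_t$ and $d_t$ be the mean numbers of upward and downward unit jumps of $\bar Y$ up to time $t$. Let $w_t\le\min(a_t,d_t)$ be the total mean of the types with $r\le t$. Apart from finitely many $w$, we have $r(w)\le t$ if and only if $w<w_t$. In that case $Z_w(t)$ is a Poisson difference with positive means $a_t-w$ and $d_t-w$. Denote its law by $\pi_{t,w}$, and let $\pi_{t,0}$ be the law of $\bar Y(t)$ for every $t$.

For $w<w_t$, the increments of $Z_w$ after time $t$ have the same law as those of $\bar Y$. Define
$$\omega(t,y)=\mathbb P\big(y+\bar Y(t')-\bar Y(t)\le b(t')\text{ for all }t'>t\big).$$
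Decompose according to the last violation of the barrier by $\bar Y$, by $Z_w$, and by $Z_w-1$. With all sums restricted to $y>b(t)$, this gives
$$q=\sum_{t,y}\omega(t,y)\,\pi_{t,0}(y),$$
$$\mathbb P(C_w\ge1)=\sum_{t,y}\mathbf 1\{w<w_t\}\,\omega(t,y)\,\pi_{t,w}(y),$$
$$\mathbb P(C_w\ge2)=\sum_{t,y}\mathbf 1\{w<w_t\}\,\omega(t,y)\,\pi_{t,w}(y+1).$$

Fix $y>b(t)$ and $w<w_t$. In law, $\bar Y(t)$ is $Z_w(t)$ plus an independent symmetric variable. Hence $\mathbb P(Z_w(t)\ge y)\le2q\le1/2000$, and Lemma 9 applies. Differentiating the Poisson means gives
$$\partial_w\pi_{t,w}(y)=-[\pi_{t,w}(y-1)-2\pi_{t,w}(y)+\pi_{t,w}(y+1)].$$
Lemma 9 therefore reads
$$[\pi_{t,w}(y)-\pi_{t,w}(y+1)]^2\le-\partial_w\big[\pi_{t,w}(y)^2\big].$$

This has two consequences. First, $\pi_{t,w}(y)\le\pi_{t,0}(y)$, so $\mathbb P(C_w\ge1)\le q$. Second, the function $w\mapsto\pi_{t,w}(y)-\pi_{t,w}(y+1)$ has norm at most $\pi_{t,0}(y)$ in $L^2(0,w_t)$. By Minkowski's inequality,
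$$\Big(\int_0^\Lambda\mathbb P(C_w=1)^2\,dw\Big)^{1/2}\le\sum_{t,y}\omega(t,y)\,\pi_{t,0}(y)=q.$$
Since $\mathbb P(C_w\le1)\ge1-q$, both parts of (10) follow.

*Step 4: integrating the second term of (9).* Let $\tau$ be the first failure time of $Y$, with $\tau=\infty$ if there is none. Let $\tau^w$ be the first failure time after a point $w$ is added to $\Pi$. By (7), for either sign,
$$\mathbb P(A_w\le0,\,B_w=j)=\sigma(w)\big[\mathbb P(\tau^w<r(w))-\mathbb P(\tau<r(w))\big].$$
The Mecke formula [13, Theorem 4.1] states that $\mathbb E\sum_{x\in\Pi}F(x,\Pi)=\int\mathbb E\,F(w,\Pi\cup\{w\})\,dw$ for bounded $F$. Applied conditionally on $Y^\infty$, it gives
$$\int_0^\Lambda\theta(w)\,\mathbb P(A_w\le0,\,B_w=j)\,dw=\mathbb E\int_{\{x:\,r(x)>\tau\}}\theta(x)\sigma(x)\,(\Pi(dx)-dx).\tag{11}$$

The domain on the right is a final segment of $[0,\Lambda]$, and it is empty unless $Y$ fails. So (11) is at most $\mathbb E[\mathbf 1\{\tau<\infty\}L^*]$, where
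$$L^*=\sup_wL(w)\ge0,\qquad L(w)=\int_{(w,\Lambda]}\theta(x)\sigma(x)\,(\Pi(dx)-dx).$$

As $w$ decreases, $L(w)$ is a martingale. For $|u|\le2$ we have $e^u-1-u\le1.1u^2$. Hence, by (10),
$$\ln\mathbb E\,e^{2L(0)/\tilde q}=\int_0^\Lambda\Big(e^{2\theta\sigma/\tilde q}-1-\frac{2\theta\sigma}{\tilde q}\Big)dx\le4.4.$$
Doob's maximal inequality gives $\mathbb P(L^*>u)\le\exp(4.4-2u/\tilde q)$. With $\ell=\ln(e/q)\ge\ln(e/p)$, we obtain
$$\mathbb E[\mathbf 1\{\tau<\infty\}L^*]\le\int_0^\infty\min\{p,\ e^{4.4-2u/\tilde q}\}\,du\le p\,\tilde q\,(2.2+\ell/2).$$

Integrating (9) now yields $p-q\le\tilde q^{\,2}+p\,\tilde q\,(2.2+\ell/2)$. For $q\le1/4000$ we have $\ell>9$ and $\tilde q\,(2.2+\ell/2)<0.002$. Writing $p=q+(p-q)$ on the right and rearranging, we conclude that
$$p-q\le1.01\,q^2(3.2+\ell/2)\le q^2\ell.\qquad∎$$

### Proof of Proposition 6

(a) Let $m\to\infty$ through the integers. Take $T=3$, $v_1=m^8$, $v_2=0$ and $c_1=c_2=m^{13}$. During $[0,1]$, round trips of duration $m^{-12}$ leave station 1 at rate $m^{12}$. During $[2,3]$, trips from station 1 to station 2 occur at rate $m^8+m^5$. By Markov's inequality, $q_1^+$ and $q_2^+$ tend to zero, and clearly $q_2^-=0$.

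All round trips have ended by time 2. Station 1 therefore fails if there are more than $m^8$ one-way requests. By Chebyshev's inequality, $p_1^-\to1$.

On $[0,2]$, the decoupled net outflow $\bar Y$ has mean at most $1$ and variance at most $2m^{12}$. By Kolmogorov's inequality, the probability that it exceeds $m^8$ there tends to zero. On $[2,3]$ it is nondecreasing, so
$$q_1^-=\mathbb P(\bar Y(3)>m^8)+o(1).$$
The variable $\bar Y(3)-m^8$ has mean $m^5$ and standard deviation $(\sqrt2+o(1))m^6$. The central limit theorem gives $q_1^-\to1/2$, and the two sums have the same limit.

(b) Take $T=1$, $v_1=0$ and $c_1=2$. Round trips have rate $\lambda$ and duration $\lambda$, where $\lambda\to0$. The system fails exactly when there is a request, so $p_F=p_1^-=1-e^{-\lambda}$.

The decoupled model has departures at rate $\lambda$ on $[0,1]$ and arrivals at rate $\lambda$ on $[\lambda,1]$. Three or more events occur with probability $O(\lambda^3)$, and a capacity failure requires three. With at most two events, a departure causes a failure unless an arrival precedes it. The pattern "arrival, then departure" has probability $\lambda^2/2+O(\lambda^3)$. So both $q$ and $q_1^F$ equal
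$$1-e^{-\lambda}-\lambda^2/2+O(\lambda^3).$$
Since $q=\lambda+O(\lambda^2)$, the claim follows. ∎

### Proof of Corollary 7

The decoupled stock has independent increments. An availability failure is a decreasing event in these increments, and a capacity failure is an increasing one. By Harris's inequality (applied on grids and passed to the limit), both occur with probability at most $q_i^-q_i^+$. Hence
$$q_i^-+q_i^+\le q_i^F+q_i^-q_i^+\le\frac zk\Big(1+\frac zk\Big).$$
The function $q\ln(e/q)$ is increasing on $(0,1]$. Theorem 5, together with Theorem 3 when $q_i^\pm=0$, thus gives
$$p_i^\pm\le q_i^\pm\Big(1+\frac zk\ln\frac{ek}z\Big).$$
Substituting into (1) completes the proof. ∎
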